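# Upper and Lower Bounds of Prescribed Accuracy for Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When neighboring sites of a sequence do not evolve independently, the likelihood of an alignment is usually bounded rather than computed. Wexler and Geiger showed how a tractable distribution $Q$ yields an upper bound on the likelihood of a general graphical model, but their bound has no guarantee of accuracy. We use $Q$ to compute, deterministically, upper and lower bounds whose ratio is at most $1+\varepsilon$. The distribution $Q$ splits the variables into one or more independent blocks of any size, and the graph of interactions between blocks is assumed to have bounded treewidth. For potentials with a bounded number of variables, the run-time is polynomial in the size of the model, in $1/\varepsilon$, and in the largest discrepancy between the model and $Q$ around a *single* block. The discrepancy accumulated over the whole model may be exponentially larger and does not enter the run-time. For phylogenetic HMM models with bounded context effects, the run-time on typical alignments is polynomial in the numbers of sites and species whenever the total tree length is at most logarithmic.

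**Key words:** algorithms, deterministic approximation, graphical models, phylogenetic HMM, variational bounds.

## 1. INTRODUCTION

THE RATE AT WHICH A NUCLEOTIDE MUTATES depends on its neighbors. The tree model of Felsenstein (1981) ignores this effect, and its likelihood is computed one site at a time. The model of Siepel and Haussler (2003) includes it, at the price of a forward algorithm that is exponential in the number of species. Jojic et al. (2004) therefore bounded the likelihood from below, using distributions in which some dependencies are cut.

Wexler and Geiger (2008) proved that such a distribution $Q$ also gives an upper bound, for a general graphical model $P$. Their bound is exact when $Q=P$, and their theorem does not control its error otherwise. The difficulty is that $Q$ errs a little at every cut, and a long alignment has many cuts.

In this paper we show that these errors need not accumulate. Around each independent block of $Q$ we measure the discrepancy between $P$ and $Q$ by a ratio of power means, and we let $K$ be the largest such ratio. Our main result, Theorem 1, gives bounds

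$$L\le P(Y=y)\le U\le(1+\varepsilon)L$$

in deterministic time polynomial in the input length, $K$ and $1/\varepsilon$, provided that the graph of blocks has bounded treewidth. The model itself may have large treewidth and large degrees, and the dependencies that $Q$ retains may be arbitrarily strong. To our knowledge, no earlier deterministic method has a guarantee of this kind. We exhibit models with constant $K$ on which both the Wexler–Geiger bound and the optimized tree-reweighted bound err by a factor exponential in the number of variables.

Section 2 describes the phylogenetic model, earlier bounds, and the tractable distributions we use. Section 3 develops the new bounds, and Section 4 applies them to phylogenetic HMM models. We then discuss their limitations. The appendix shows that, whatever the value of $K$, polynomial time suffices to enclose the likelihood in an interval whose length is an $\varepsilon$ fraction of the Wexler–Geiger bound.

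## 2. PRELIMINARIES

Let $H$ be the hidden variables and $Y=y$ the data. We write

$$f(h)=P(h,y)=\prod_{i=1}^n\Psi_i(d_i),\qquad Z=P(Y=y)=\sum_h f(h),$$

where $d_i$ is the restriction of $(h,y)$ to a set $D_i$ of at most $r$ variables. As in the complexity analysis of Wexler and Geiger, $r$ is a constant. Potentials are explicit tables of rational numbers, and run-time counts bit operations. Logarithms are natural, and elementary functions are evaluated to the precision needed.

### 2.1. Phylogenetic HMM model

Consider a rooted tree of species and $N$ sites. The column $c_j$ lists the nucleotides $c_j^i$ of all species $i$ at site $j$. Its entries at the leaves, denoted $y_j$, are observed. In the dinucleotide model of Siepel and Haussler (2003), the first column follows a tree model $\Pi_1$, and

$$P(c_j\mid c_1,\dots,c_{j-1})=\prod_i p_i\big(c_j^i\mid c_j^k,\;c_{j-1}^i,c_{j-1}^k\big).$$

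Here $k$ is the parent of $i$, and entries indexed by $k$ are omitted at the root. We call $(c_{j-1}^i,c_{j-1}^k)$ the *context*. All the probabilities $p_i$ are assumed positive.

### 2.2. Known bounds

Let $q(h)=\prod_i\Phi_i(d_i)$ be tractable, with $\Phi_i>1$, and put $\rho_i=\log\Psi_i/\log\Phi_i$. Theorem 1 of Wexler and Geiger (2008) states that

$$Z\le U_{\rm WG}=\frac1n\sum_h\sum_i\log\Phi_i(d_i)\prod_m\frac{\Phi_m(d_m)^{\rho_i(d_i)}}{[\log\Phi_m(d_m)]^{1/n}}.$$

It follows from two applications of the arithmetic-geometric means inequality:

$$f(h)\le g_0(h):=\sum_i\frac{\log\Phi_i(d_i)}{\log q(h)}\,q(h)^{\rho_i(d_i)},\qquad \sum_h g_0(h)\le U_{\rm WG}.\tag{1}$$

Other general upper bounds come from convex combinations of trees (Wainwright et al., 2005) and from weighted mini-buckets (Liu and Ihler, 2011). They can be refined by search (Lou et al., 2017), but no polynomial rate of convergence is guaranteed.

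Liu et al. (2015) refine variational bounds by importance sampling. The resulting bounds hold only with high probability. Moreover, the sample size of importance sampling is governed by the divergence between the *entire* posterior and the proposal (Chatterjee and Diaconis, 2018); see Mathews and Schmidler (2025) for site-dependent evolution. Embedded HMMs (Neal et al., 2004) and particle belief propagation (Ihler and McAllester, 2009) instead replace each large domain by a short random list. We borrow this idea, but construct the lists deterministically and certify the result.

Deterministic approximation schemes are known under correlation decay (Weitz, 2006), absence of complex zeros (Patel and Regts, 2017), and coupling independence (Chen et al., 2024), all on graphs of bounded degree. Yin and Zhang (2026) remove the degree restriction for pairwise models at high temperature, and for several specific models within their uniqueness regimes. Their work is the closest to ours in technique: they shorten sums of products greedily, using inner products computed by dynamic programming. We assume none of these conditions, and the inner products we need may themselves be intractable.

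### 2.3. Tractable distributions

A *tree form* consists of a rooted binary tree with a variable $x_v$ at each leaf, an auxiliary state $s_v$ at every node, and nonnegative tables. It represents the function

$$g(x)=\sum_s t_0(s_{\rm root})\prod_{v\text{ internal}}t_v(s_{v'},s_{v''}\mid s_v)\prod_{v\text{ leaf}}t_v(x_v\mid s_v),$$

where $v',v''$ are the children of $v$. Any product of potentials on a junction tree can be put in this form with polynomial overhead, by taking clique assignments as states. Tree forms thus cover the distributions that are tractable by bucket elimination (Dechter, 1999).

The sum-product algorithm computes the mass $|g|=\sum_xg(x)$ and normalizes the tables of $g/|g|$ into conditional probabilities. Tree forms are closed under conditioning on states or variables, under products on disjoint variables, and under sums on a common tree.

## 3. NEW UPPER AND LOWER BOUNDS

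Let $H$ be partitioned into *blocks* $X_1,\dots,X_N$, and let $Q=\prod_jQ_j(x_j)$, where each $Q_j$ is a probability distribution in tree form. We write

$$f(h)=Z_Q\,Q(h)\prod_{e\in\mathcal E}W_e(h),\tag{2}$$

where $Z_Q$ is a known constant and $\mathcal E$ is nonempty. Each *correction* $W_e$ is a product of any number of positive tables, each on at most $r$ variables. In the setting of Section 2.2, $Z_Q=|q|$ and $Q=q/|q|$, and the corrections are obtained by grouping the ratios $\Psi_i/\Phi_i$ in any way.

We also write $e$ for the nonempty set of blocks that $W_e$ involves. The *block graph* joins two blocks when they share a correction. We assume that $1,\dots,N$ is an elimination order of width at most $\tau$ for this graph, and put $\omega=\tau+1$. In particular, $|e|\le\omega$. Every tractable $Q$ fits this description, since one may take a single block and $\tau=0$.

Choose weights $w_e>0$ with $\sum_{e\ni j}w_e\le1$ for every block $j$, and set $p_e=4|e|/w_e$. The weights are thus normalized at each block, as in the inequality of Finner (1992), rather than over the whole model. Let $a_e,b_e$ be positive numbers that enclose two power means of $W_e$:

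$$a_e\le\big(E_QW_e^{-p_e}\big)^{-1/p_e}\le\big(E_QW_e^{p_e}\big)^{1/p_e}\le b_e.\tag{3}$$

The *local discrepancy* is

$$K=\max_j\prod_{e\ni j}\frac{b_e}{a_e}.\tag{4}$$

The numbers $a_e,b_e$ are part of the input, and they concern only the blocks in $e$. The power means can be computed directly when $W_e$ is a single table, or when these few blocks remain tractable together with $W_e$, as in Section 4. Otherwise, any of the upper bounds of Section 2.2 can be applied to the two expectations in Eq. 3.

We now develop the bounds stated in Theorem 1. Section 3.1 shows how to replace a block by a short list of assignments. Section 3.2 shows that the precision needed for these lists is governed by $K$.

### 3.1. Compressing a block

Our first lemma is the greedy form of Maurey's argument (Pisier, 1981; Jones, 1992; Yin and Zhang, 2026, Proposition 4), with inexact inner products.

**Lemma 1.** *Let $\sigma$ be a distribution on an explicitly listed set, and let $\varphi(u)$ be vectors of norm at most $1$ in a Hilbert space. Given their inner products to within $1/(8M)$, one can select in polynomial time values $u_1,\dots,u_M$ such that*

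$$\Big\|\frac1M\sum_{t=1}^M\varphi(u_t)-E_\sigma\varphi\Big\|\le\frac2{\sqrt M}.$$

**Proof.** Put $\psi=\varphi-E_\sigma\varphi$, and let $S$ be the sum of $\psi$ over the values selected so far. Selecting $u$ increases $\|S\|^2$ by $2\,\mathrm{Re}\langle S,\psi(u)\rangle+\|\psi(u)\|^2$, whose mean under $\sigma$ is at most $1$. Inner products of the vectors $\psi$ are known to within $1/(2M)$, so every increment is known to within $1$. The value with the smallest estimated increment therefore has true increment at most $3$. After $M$ selections, $\|S\|^2\le3M$. ■

Call a function *$r$-local* if it is a product of complex tables, each on at most $r$ variables and with entries of modulus at most $1$. The next proof uses the fact that fixing a variable lowers the order of every table containing it. Lowering the order through Cauchy–Schwarz is familiar from Weyl differencing and from the pseudorandom generator of Viola (2009).

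**Lemma 2.** *Fix $r$. Let $G(x)$ and $G'(z)$ be distributions in tree form on disjoint variables, where the tree of $G$ has $n_G$ nodes with at most $R$ states each. Let $F(x,z)$ be $r$-local. In time polynomial in the input length and $1/\eta$, one can find a distribution $\nu$ on at most $R\lceil4n_G^2/\eta^2\rceil$ assignments $x$ such that*

$$E_{z\sim G'}\big|E_{x\sim\nu}F(x,z)-E_{x\sim G}F(x,z)\big|\le\eta.\tag{5}$$

**Proof.** We use induction on $r$. For $r=0$ the function is constant and there is nothing to prove. For $r\ge1$, the induction hypothesis with $z$ empty lets us estimate the expectation of an $(r-1)$-local function under any distribution in tree form.

Normalize the tables of $G$, discard states of probability zero, and put $M=\lceil4n_G^2/\eta^2\rceil$. We visit the nodes from the leaves to the root, modifying $G$ as we go. When an internal node is reached, both its children are leaves. We *fuse* them: their states are summed out, and the node becomes a leaf whose variable is the pair of their variables. This leaves the distribution unchanged, and $F$ remains $r$-local.

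The visited node $v$ is now a leaf. Let $u$ be its variable, and let $o$ denote the other variables of $G$. Given $s_v=s$, the variables $u$ and $o$ are independent, and the law $G_s$ of $o$ is in tree form. Write $F=A(u,o,z)A'(o,z)$, where $A$ collects the tables involving $u$.

For each $s$, consider the vectors $\varphi(u)=A(u,\cdot,\cdot)$ in $L^2(G_s\otimes G')$. They have norm at most $1$, and

$$\langle\varphi(u),\varphi(u')\rangle=E_{G_s\otimes G'}\,A(u,o,z)\overline{A(u',o,z)}.$$

For fixed $u,u'$ the integrand is $(r-1)$-local, so we can estimate this expectation to within $1/(8M)$. Apply Lemma 1 to $t_v(\cdot\mid s)$, and replace that distribution by the empirical distribution of the $M$ selected values. After doing so for every $s$, delete the unused values of $u$. At most $RM$ remain.

The replacement changes neither the law of $s_v$ nor any $G_s$. Since $|A'|\le1$ and the $L^1$ norm is at most the $L^2$ norm, the function $z\mapsto E_GF(\cdot,z)$ changes by at most $2/\sqrt M$ in $L^1(G')$. After the root has been visited, $G$ has become a distribution $\nu$ on at most $RM$ assignments. The total change is at most $2n_G/\sqrt M\le\eta$.

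A fused variable has at most $(RM)^2$ values, so all tables have polynomial size. New leaf probabilities are multiples of $1/M$, and the remaining internal tables are unchanged, so bit lengths stay polynomial. There are polynomially many calls of order $r-1$, each of polynomial size and inverse-polynomial accuracy. ■

To apply Lemma 2 to positive weights, we use the periodic function

$$\theta_\ell(u)=e^{-\operatorname{dist}(u,\,2\ell\mathbb Z)}=\sum_{k\in\mathbb Z}\gamma_k e^{\mathrm i\pi ku/\ell},\qquad \gamma_k=\frac{\ell\,(1-(-1)^ke^{-\ell})}{\ell^2+\pi^2k^2},\tag{6}$$

where $\ell>0$. The coefficients are obtained by integrating $e^{-u}\cos(\pi ku/\ell)$ over $[0,\ell]$. They are positive, they sum to $\theta_\ell(0)=1$, and $\sum_{|k|>J}\gamma_k\le\ell/J$.

**Lemma 3.** *Let $r,G,G'$ be as in Lemma 2. Let $W_e(x,z)$ be finitely many products of positive tables on at most $r$ variables each, and let $\ell_e>0$. In time polynomial in the input length, $\sum_e\ell_e$ and $1/\eta$, one can find a distribution $\nu$ on at most $R\lceil36n_G^2/\eta^2\rceil$ assignments such that Eq. 5 holds for*

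$$A(x,z)=\prod_e\theta_{\ell_e}\big(\log W_e(x,z)-\beta_e(z)\big)$$

*in place of $F$, for every choice of real functions $\beta_e$.*

**Proof.** Let the $k_e$ be independent integers with the distributions given by Eq. 6, and put

$$F(x,z,k)=\prod_e\exp\big(\mathrm i\pi k_e\log W_e(x,z)/\ell_e\big).$$

Then $A=E_k[F\chi]$, where $\chi(z,k)$ has modulus $1$ and does not depend on $x$. The error for $A$ is therefore at most $E_{z,k}|E_\nu F-E_GF|$. Each table of $W_e$ contributes to $F$ a table of modulus $1$ with the one additional variable $k_e$. Hence $F$ is $(r+1)$-local.

By the tail bound, the law of $k$ is within total variation distance $\eta/6$ of a product of rational distributions with polynomially many values each. We use that product, and round the tables of $F$ within the unit disk so that $F$ changes by at most $\eta/6$ everywhere. Each of these two changes adds at most $\eta/3$ to the error. Now apply Lemma 2 with accuracy $\eta/3$ and with $(z,k)$ in place of $z$. ■

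### 3.2. Upper and lower bounds

Let $P^*=f/Z$ be the posterior. It may be exponentially far from $Q$. The next lemma shows that, nevertheless, an event on a few blocks that is rare under $Q$ is rare under $P^*$. It is an entropy argument in the spirit of the a priori moment bounds of Dobrushin (1970). We write $D(\cdot\|\cdot)$ for KL divergence, and use subscripts for marginals.

**Lemma 4.** *Every event $A$ determined by a nonempty set $S$ of blocks satisfies*

$$P^*(A)\le K\,Q(A)^{1/(2|S|)}.$$

**Proof.** Assume $P^*(A)>0$. Put $\mu=P^*(\cdot\mid A)$ and $t=D(\mu\|P^*)=-\log P^*(A)$. Let $\mu^j$ be the distribution obtained from $\mu$ by redrawing block $j$ independently from $Q_j$. Define

$$\delta_j=D(\mu\|\mu^j)=E_\mu D\big(\mu(\cdot\mid x_{-j})\,\|\,Q_j\big),\qquad\delta=\max_j\delta_j<\infty,$$

where $x_{-j}$ denotes all blocks other than $j$.

By the chain rule, $D(\mu_T\|Q_T)$ is a sum of conditional divergences, one for each block in $T$. By convexity, conditioning on all the other blocks can only increase each term. Hence

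$$D(\mu_T\|Q_T)\le|T|\,\delta\tag{7}$$

for every set $T$ of blocks. For $j\in e$ we also have $D(\mu^j_e\|Q_e)=D(\mu_{e\setminus j}\|Q_{e\setminus j})\le|e|\delta$.

We use the variational inequality $E_\rho g\le D(\rho\|Q_e)+\log E_Qe^g$, first with $\rho=\mu_e$ and $g=p_e\log W_e$, and then with $\rho=\mu^j_e$ and $g=-p_e\log W_e$. Since $|e|/p_e=w_e/4$, Eq. 3 gives

$$E_\mu\log W_e\le\log b_e+\frac{w_e\delta}4,\qquad -E_{\mu^j}\log W_e\le-\log a_e+\frac{w_e\delta}4.\tag{8}$$

Let $V_j=\prod_{e\ni j}W_e$, so that $P^*(x_j\mid x_{-j})=Q_j(x_j)V_j/E_{Q_j}V_j$. Then

$$\delta_j=E_\mu\log\frac{\mu(x_j\mid x_{-j})}{P^*(x_j\mid x_{-j})}+E_\mu\log V_j-E_\mu\log E_{Q_j}V_j\le t+E_\mu\log V_j-E_{\mu^j}\log V_j.$$

The first term was bounded by the chain rule, and the last by Jensen's inequality. Summing Eq. 8 over $e\ni j$ gives $\delta_j\le t+\log K+\delta/2$. This holds for every $j$, so $\delta\le2(t+\log K)$. Finally, $\mu(A)=1$ and Eq. 7 imply

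$$-\log Q(A)\le D(\mu_S\|Q_S)\le2|S|(t+\log K),$$

which is the claim. ■

Lemma 4 lets us *fold* the corrections into a bounded range while nearly preserving $Z$. Fix $0<\zeta<1$ and set

$$\Lambda=2\Big(\frac{2K|\mathcal E|}{\zeta}\Big)^{2\omega},\qquad\alpha_e=\log a_e-\frac{\log\Lambda}{p_e},\qquad\beta_e=\log b_e+\frac{\log\Lambda}{p_e}.$$

With $\ell_e=\beta_e-\alpha_e$, define

$$T_e=\theta_{\ell_e}(\log W_e-\beta_e),\qquad\widetilde W_e=e^{\beta_e}T_e.$$

Then $\log\widetilde W_e$ always lies in $[\alpha_e,\beta_e]$, and $\widetilde W_e=W_e$ whenever $\log W_e$ lies in this interval. Let $\widetilde Z$ and $\widetilde P^*$ be the likelihood and posterior obtained by using $\widetilde W_e$ in Eq. 2.

By Markov's inequality, each of the events $\log W_e<\alpha_e$ and $\log W_e>\beta_e$ has $Q$-probability at most $1/\Lambda$. Since $\widetilde W_e\le W_e$ outside the first event,

$$E_Q\widetilde W_e^{p_e}\le b_e^{p_e}+e^{p_e\beta_e}/\Lambda=2b_e^{p_e}.$$

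In the same way, $E_Q\widetilde W_e^{-p_e}\le2a_e^{-p_e}$. As $\sum_{e\ni j}1/p_e\le1/4$, the folded model has local discrepancy at most $4^{1/4}K\le2K$.

Let $\Omega$ be the event that $\log W_e\in[\alpha_e,\beta_e]$ for all $e$. Apply Lemma 4 to both models and take a union bound over $e$. Under each posterior, the complement of $\Omega$ has probability at most $2K|\mathcal E|(2/\Lambda)^{1/(2\omega)}=\zeta$. The two models agree on $\Omega$, so $ZP^*(\Omega)=\widetilde Z\widetilde P^*(\Omega)$. Therefore

$$1-\zeta\le\widetilde Z/Z\le(1-\zeta)^{-1}.\tag{9}$$

Put $\Gamma=K\sqrt\Lambda$. For every block $j$ we have $\sum_{e\ni j}\ell_e\le\log\Gamma$, and hence

$$0<T_e\le1,\qquad\prod_{e\ni j}T_e\ge\Gamma^{-1}.\tag{10}$$

These estimates lead to our main result.

**Theorem 1 (bounds of prescribed accuracy).** *Fix $r$ and $\tau$. Suppose we are given a model in the form of Eq. 2, an elimination order of width at most $\tau$ for its block graph, weights $w_e>0$ with $\sum_{e\ni j}w_e\le1$ for all $j$, and numbers $a_e,b_e$ satisfying Eq. 3. For every $0<\varepsilon<1$, a deterministic algorithm computes $L$ and $U$ such that*

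$$L\le P(Y=y)\le U\le(1+\varepsilon)L,$$

*in time polynomial in the input length, $1/\varepsilon$, and the local discrepancy $K$ of Eq. 4.*

**Proof.** Fold the corrections with $\zeta=\varepsilon/12$. We replace $Q_1,\dots,Q_N$, in this order, by distributions $\nu_1,\dots,\nu_N$ of small support. Let $Z_j$ be the expectation of $\prod_eT_e$ under

$$\nu_1\otimes\cdots\otimes\nu_j\otimes Q_{j+1}\otimes\cdots\otimes Q_N.$$

Thus $\widetilde Z=Z_Q\,e^{\sum_e\beta_e}Z_0$.

To construct $\nu_j$, consider the connected component of $j$ in the subgraph of the block graph induced by $\{1,\dots,j\}$. Let $I$ be this component without $j$, let $\partial$ be the set of outside neighbors of the component, and let $O$ contain the remaining blocks other than $j$. The blocks of $\partial$ are exactly the neighbors of $j$ when it is eliminated. They come after $j$, and $|\partial|\le\tau$.

A correction containing $j$ involves only blocks in $I\cup\{j\}\cup\partial$. A correction avoiding $\{j\}\cup\partial$ lies entirely in $I$ or entirely in $O$. Let $Z_I$ be the expectation of $\prod_{e\subseteq I}T_e$ under the current product distribution. Let $P_I$ be that distribution on $I$, reweighted by this product and normalized. Define $Z_O$ and $P_O$ in the same way. These last two are used only in the analysis.

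Write $z=(x_I,x_\partial)$ and $G'=P_I\otimes Q_\partial$. Then

$$Z_{j-1}=Z_IZ_O\;E_{Q_j\otimes G'\otimes P_O}\big[A(x_j,z)\,A'(z,x_O)\big],$$

where $A=\prod_{e\ni j}T_e$, and $A'$ is the product of the other $T_e$ that meet $\partial$. The same formula with $\nu_j$ in place of $Q_j$ gives $Z_j$. By Eq. 10, $A'\le1$ and $AA'\ge\Gamma^{-\omega}$. Hence

$$\Big|\frac{Z_j}{Z_{j-1}}-1\Big|\le\Gamma^{\omega}\,E_{z\sim G'}\big|E_{\nu_j}A-E_{Q_j}A\big|.\tag{11}$$

Every block of $I$ has already been compressed. We treat each of them as one variable ranging over its list, which does not increase the number of variables in any table. Then $P_I$ has a junction tree with at most $\omega$ variables per clique, so $G'$ can be put in tree form.

Let $\eta=\zeta\Gamma^{-\omega}/(3N)$. Round the tables of $G'$ so that it changes by at most $\eta$ in total variation, and obtain $\nu_j$ from Lemma 3 with $G=Q_j$ and accuracy $\eta$. The expectation in Eq. 11 is then at most $3\eta$, so $|Z_j/Z_{j-1}-1|\le\zeta/N$.

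The bound on the support of $\nu_j$ depends only on $Q_j$ and $\eta$, and not on the earlier lists. Since $\Gamma$ is polynomial in $K$, $|\mathcal E|$ and $1/\varepsilon$, all lists have polynomial length and every step takes polynomial time. After $N$ steps,

$$1-\zeta\le Z_N/Z_0\le(1-\zeta)^{-1}.$$

We finally evaluate $Z_Q\,e^{\sum_e\beta_e}Z_N$ by bucket elimination on the lists, to within a factor $(1-\zeta)^{\pm1}$, and call the result $\widehat Z$. By Eq. 9, the numbers $L=(1-\zeta)^3\widehat Z$ and $U=(1-\zeta)^{-3}\widehat Z$ enclose $Z$. Their ratio is at most $(1-6\zeta)^{-1}\le1+\varepsilon$. ■

The following example compares Theorem 1 with earlier bounds. Take $N\ge2$ blocks $x_j\in\{\pm1\}^m$, a uniform $Q$, a symmetric $m\times m$ Hadamard matrix $\mathsf H$, and a constant $c>0$. Let

$$W_j=\exp\big(c\,x_j^{\mathsf T}\mathsf Hx_{j+1}/m\big),\qquad Z=E_Q\prod_{j<N}W_j.$$

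The model has treewidth at least $m$, while its block graph is a path. Since $\cosh u\le e^{u^2/2}$ and $\|\mathsf Hx\|=m$, we have $E_QW_j^{\pm p}\le e^{p^2c^2/2}$. With weights $1/2$ we may therefore take $K=O(e^{32c^2})$, and Theorem 1 runs in time polynomial in $N$, $m$ and $1/\varepsilon$.

Summing out the even blocks in the same way gives $\log Z\le Nc^2$. For this $Q$, written with equal constant potentials, the Wexler–Geiger bound is $\cosh((N-1)mc)$. For the tree-reweighted bound, let $\rho_{uv}$ be any edge appearance probabilities; they sum to $Nm-1$. Evaluating its objective at the best pseudomarginals with uniform single-variable marginals shows that its logarithm is at least

$$\sum_{uv}\rho_{uv}\log\cosh\frac{c}{m\rho_{uv}}\ge(Nm-1)\log\cosh\frac c2,$$

where the last step is Jensen's inequality. For large $m$, both earlier bounds thus exceed $Z$ by a factor $e^{\Omega(Nm)}$.

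## 4. APPROXIMATIONS FOR PHYLOGENETIC HMM MODELS

We return to the model of Section 2.1 and take one block per site. Choose positive substitution probabilities $q_i(b\mid a)$ that ignore the context, including a distribution at the root. Let $\Pi$ be the resulting tree model for a column. We use $Q_1=\Pi_1(\cdot\mid y_1)$, and for $j\ge2$,

$$Q_j=\Pi(\cdot\mid y_j),\qquad W_j=\prod_i\frac{p_i(c_j^i\mid c_j^k,c_{j-1}^i,c_{j-1}^k)}{q_i(c_j^i\mid c_j^k)}.$$

Here $r=4$ and $\tau=1$, and weights $1/2$ give the exponent $16$. Felsenstein's algorithm computes $Z_Q$. Applied to pairs of nucleotides, it also computes $E_QW_j^{\pm16}$ exactly. The numbers in Eq. 3 are therefore available for every alignment. We round them outward so that $K$ at most doubles.

The strength of the context effects at one site is measured by

$$B=\prod_i\ \max\ \sum_b q_i(b\mid a)\Big(\frac{p_i(b\mid a,\text{context})}{q_i(b\mid a)}\Big)^{\pm16},$$

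where each maximum is over the sign, the parent nucleotide $a$, and the context. Note that $B\ge1$, and that $B$ does not depend on $N$.

**Theorem 2 (phylogenetic bounds).** *For every alignment $y$ and every $0<\varepsilon<1$, the algorithm above returns $L\le P(Y=y)\le U\le(1+\varepsilon)L$. If $y$ is drawn from the model, then with probability at least $1-\xi$ its run-time is polynomial in the input length, $B$, $1/\xi$ and $1/\varepsilon$.*

**Proof.** The first statement follows from Theorem 1. For the second we bound $K$. Fix $c_{j-1}$ and sum over $c_j$ from the leaves to the root. This gives

$$E_{c_j\sim\Pi}W_j^{\pm16}\le B,\qquad\text{and hence}\qquad E_{c_j\sim\Pi}W_j^2\le B^{1/8}.\tag{12}$$

Give the pair $(c_{j-1},c_j)$ the reference law $\Pi\otimes\Pi$, or $\Pi_1\otimes\Pi$ if $j=2$. Under this law, $R_j=E_Q(W_j^{16}+W_j^{-16})$ is a conditional expectation given $y_{j-1},y_j$, and its mean is at most $2B$. The event $R_j>2t$ thus has reference probability at most $B/t$.

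Given the earlier columns, the true law of the pair has density $W_{j-1}W_j$ with respect to the reference law, where $W_1=1$. By Eq. 12, this density has second moment at most $B^{1/4}\le B$. By Cauchy–Schwarz, the true probability of $R_j>2t$ is at most $B/\sqrt t$.

Take $t=(BN/\xi)^2$. With probability at least $1-\xi$ we have $R_j\le2t$ for all $j$, and then $E_QW_j^{16}\cdot E_QW_j^{-16}\le t^2$. Each block meets at most two corrections, so $K\le2t^{1/4}=2\sqrt{BN/\xi}$. ■

To interpret $B$, suppose that all ratios $p_i/q_i$ lie in $[1/\lambda,\lambda]$. Suppose also that under $q_i$ a substitution occurs on branch $i$ with probability at most $t_i\le1/2$, and that the context changes each substitution probability by a relative amount of at most $\delta$.

The ratio $p_i/q_i$ for no substitution is then within $2\delta t_i$ of $1$. Under $q_i$, the ratio therefore has mean $1$ and variance at most $3\delta^2t_i$. By Taylor's theorem, branch $i$ contributes a factor $1+O_\lambda(\delta^2t_i)$ to $B$. The root contributes at most $\lambda^{16}$. Hence

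$$\log B=O_\lambda\Big(1+\delta^2\sum_it_i\Big).$$

For fixed $\lambda$, the run-time on typical alignments is polynomial in the numbers of sites and species whenever $\delta^2$ times the total tree length is at most logarithmic in the input length.

## 5. DISCUSSION

In the method of Wexler and Geiger, the choice of $Q$ determines the accuracy of the bounds. In Theorem 1 the accuracy is prescribed, and $Q$ affects only the run-time, through its worst block. Deterministic constraints are allowed, provided that they are kept inside the distributions $Q_j$.

The dependence on $K$ cannot be reduced to $K^{o(1)}$ under the gap exponential time hypothesis (Dinur, 2016). This hypothesis asserts that time $2^{\Omega(m)}$ is needed to distinguish satisfiable 3-CNF formulas with $m$ variables and $\Theta(m)$ clauses from those in which every assignment violates some fixed fraction of the clauses. Take one block, a uniform $Q$, and one correction that multiplies by a small constant for each violated clause. Then $K=2^{O(m)}$, and bounds within a factor of two distinguish the two cases.

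The condition on the block graph cannot simply be dropped either. Apply the same construction to formulas in which each variable occurs a bounded number of times, with one block per variable and one correction per clause. Now $K$ is constant, and the gap problem is NP-hard.

Our results are theoretical, and we report no experiments. The degree of the polynomial is large and grows quickly with $r$. In the phylogenetic model the inner products of Lemma 2 have additional tree structure, which may allow a more practical implementation.

## 6. APPENDIX

### Tightening the Wexler–Geiger bound on every model

When $K$ is exponentially large, so is the run-time bound of Theorem 1. The following guarantee does not involve $K$. We assume that the potentials are scaled so that $\Phi_i\ge2$; Wexler and Geiger scale them by $e^{300}$.

**Theorem 3 (additive bounds).** *Fix $r$. Let $\Psi_i>0$ and $\Phi_i\ge2$, and let $q=\prod_i\Phi_i$ also be given as a product of positive tables on a junction tree. In deterministic time polynomial in the input length and $1/\varepsilon$, one can compute*

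$$L\le P(Y=y)\le U\qquad\text{with}\qquad U-L\le\varepsilon\,U_{\rm WG}.$$

**Proof.** Let $t=\sum_i\max\log\Phi_i$, which is polynomial in the input length. Then $1/2\le\log q(h)\le t$. The function

$$g(h)=2\sum_i\log\Phi_i(d_i)\,q(h)^{\rho_i(d_i)}$$

therefore satisfies $g_0\le g\le2t\,g_0$. Splitting each summand according to the value of $d_i$ expresses $g$ as a sum of polynomially many products on the junction tree of $q$. So $g$ has a tree form, say with $n_g$ nodes and at most $R$ states per node. Round its entries upward to rationals, at most doubling $g$. By Eq. 1,

$$f\le g,\qquad m_0:=|g|\le4t\,U_{\rm WG}.$$

Visit and fuse the nodes as in Lemma 2, maintaining $0<f\le g$. At the current leaf, with variable $u$ and other variables $o$, write $g(u,o)=\sum_sm_s(u)G_s(o)$. Here the $G_s$ are at most $R$ distributions in tree form on a common tree. Let $\overline G$ be their average.

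If $u$ has $k$ values, let $\sigma(u)$ be the distribution proportional to the integers $\lceil n_gk\sum_sm_s(u)/|g|\rceil$. These integers sum to at most $(n_g+1)k$, so

$$\sum_sm_s(u)\le(1+1/n_g)\,|g|\,\sigma(u).\tag{13}$$

With $c=2R|g|$ it follows that $f(u,o)\le c\,\sigma(u)\overline G(o)$. Hence

$$\phi(u,o)=\log\frac{f(u,o)}{\sigma(u)}-\log\big(c\,\overline G(o)\big)$$

is nonpositive. It is also at least $\log f-\log c$, so it lies in $[-\ell,0]$ for a computable $\ell$ of polynomial size. On this interval $\theta_\ell(\phi)=e^\phi$, which gives

$$\sum_{u,o}f(u,o)=c\,E_{\sigma\otimes\overline G}\,\theta_\ell(\phi).$$

Apply Lemma 3 with $G=\sigma$, $G'=\overline G$ and accuracy $\eta$, obtaining a distribution $\nu$ on $O(\eta^{-2})$ values. Multiply both $f$ and $g$ by $\nu(u)/\sigma(u)$, and delete the values with $\nu(u)=0$. The sum of $f$ changes by at most $c\eta$, and $0<f\le g$ still holds. By Eq. 13, $|g|$ grows by a factor of at most $1+1/n_g$, so it stays below $3m_0$ throughout. The multipliers are ratios of polynomially bounded integers, so bit lengths remain polynomial.

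After the root has been visited, we sum $f$ directly. The result is within $6n_gR\eta\,m_0$ of $Z$. Subtracting and adding this amount gives $L$ and $U$, and taking $\eta\le\varepsilon/(48n_gRt)$ completes the proof. ■
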